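# A short proof of the Kortsarz–Nutov theorem on connectivity augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Connectivity Augmentation (CA) problem we are given a directed or undirected graph on a set $V$ of $n$ nodes, a set $S\subseteq V$, and requirements $r(u,v)$ with maximum $r_{\max}$. We must add as few edges as possible so that each pair $(u,v)$ has $r(u,v)$ paths that share no edge and no inner node from $S$. Every edge may be added, also in parallel copies. Kortsarz and Nutov obtained the approximation ratio $O(\log n)$ for $S\ne V$ and the ratio $O(r_{\max}\log n)$ for $S=V$, by a chain of reductions that ends in two submodular covering problems. We give a direct proof of their theorem. A single greedy algorithm handles directed and undirected graphs and every choice of $S$. Its analysis uses only the max-flow min-cut theorem and a double count.

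## 1. Introduction and preliminaries

### 1.1. The problem and the result

For a graph $G$ on a node set $V$ and for $S\subseteq V$, let $\lambda^S_G(u,v)$ be the largest size of a family of edge-disjoint $uv$-paths in which each node of $S-\{u,v\}$ is used at most once. This number is called the *$S$-connectivity* of $(u,v)$.

**Connectivity Augmentation (CA)**

*Instance:* A graph $G_0=(V,E_0)$, directed or undirected, a set $S\subseteq V$, and an integer $r(u,v)\ge 0$ for each pair of distinct nodes.

*Objective:* Find a smallest multiset $F$ of new edges on $V$ such that $\lambda^S_{G_0+F}(u,v)\ge r(u,v)$ for every pair $(u,v)$.

Write $n=|V|$ and $r_{\max}=\max r(u,v)$. We give a new proof of the following result of Kortsarz and Nutov [6].

**Theorem.** *CA, on directed as well as on undirected graphs, can be approximated in polynomial time within $O(\log n)$ if $S\neq V$, and within $O(r_{\max}\log n)$ if $S=V$.*

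The algorithm fixes a set of hub nodes; one hub suffices if $S\ne V$. Every unsatisfied pair puts two node sets on a list, namely the smallest source side and the smallest sink side of its minimum cuts. The algorithm repeatedly joins to the hubs a node that hits the most listed sets. Once both sets of a pair have been hit, its connectivity has grown. If the pair is still unsatisfied, it lists two new sets.

### 1.2. Related work

Frank [3] solved undirected CA with $S=\emptyset$ in polynomial time, and showed that the directed version contains Set-Cover. Nutov [10] proved Set-Cover hardness for undirected graphs with $|V-S|=1$. Hence the ratio $O(\log n)$ for arbitrary $S\ne V$ is optimal up to a constant factor, unless P = NP. For $S=V$, a ratio of $2^{\log^{1-\varepsilon}n}$ with fixed $\varepsilon>0$ would give quasi-polynomial algorithms for NP [9]. For undirected graphs with $S=V$, Nutov [11] obtained the ratio $O(r_{\max}\log^2 r_{\max})$, which is better than that of the Theorem when the requirements are small.

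More is known for uniform requirements. Frank and Jordán [4] solved the directed case with $S=V$ exactly. Recently, Belgi and Nutov [1] gave constant ratios for raising the node-connectivity of a graph by one, under arbitrary edge costs.

### 1.3. Comparison to related work

The proof in [6] has five steps:

1. The undirected problem is reduced to the directed one.
2. The directed problem is reduced to one in which all new edges meet an auxiliary node.
3. That problem is split into an "in" problem and an "out" problem, whose solutions are shown to combine.
4. Each of the two is shown to be a submodular covering problem, by uncrossing minimum cuts.
5. Wolsey's theorem on submodular covering [12] is applied.

The simplest later treatment known to us is also due to Kortsarz and Nutov [7]. It concerns the problem in which the new edges must form a star, and it allows costs, which we do not consider. It shortens step 4 by quoting the lattice property of minimum cuts. It still relies on submodularity and Wolsey's theorem, and reaches CA through the reduction of [6].

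The proof below needs none of the five steps. The algorithm adds edges to the input graph itself and stops when all requirements hold, so feasibility is immediate. As noted in [6], the decrease in total deficiency is not submodular in the input graph. We measure progress instead by the number of sets that the algorithm has yet to hit.

Several ingredients are borrowed. Routing through one node outside $S$, or through $r_{\max}$ nodes when $S=V$, is an idea of [6]. The extreme minimum cuts, and the count in Lemma 2.2(i), are used in [6,7]. Joining a greedy hitting set of minimal cut sides to a center appears in [7]; see also [10,11]. There the connectivity is raised in phases, one unit at a time, at the price of an additional factor $O(\log r_{\max})$. Our final estimate is the usual one for greedy Set-Cover [5,8]. What we add is to let each pair move to its next two sets without waiting for the other pairs, together with inequality (2), which shows that the additional factor then disappears.

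### 1.4. Notation and preliminaries

Added edges are called *links*, and $\mathrm{opt}$ is the least number of links in a solution. For convenience we allow links that are loops; they lie on no path and can be discarded at the end. The *deficiency* of $(u,v)$ in a graph $J$ is $\max\{r(u,v)-\lambda^S_J(u,v),0\}$. The pair is *deficient* if this number is positive.

We use the standard flow network $N(J)$ for paths with node capacities [2]. Each node $w$ becomes a *node arc* $w^-w^+$, of capacity $1$ if $w\in S$ and $\infty$ otherwise. Each edge $xy$ becomes an arc $x^+y^-$ of capacity $1$. If the edge is undirected, it also gives an arc $y^+x^-$ of capacity $1$. Then $\lambda^S_J(u,v)$ is the maximum value of a flow from $u^+$ to $v^-$ in $N(J)$. This holds for undirected graphs too, since a flow without cycles uses at most one of the two arcs of an edge.

## 2. Proof of the Theorem

We use the max-flow min-cut theorem in the following form.

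**Theorem 2.1 (Ford and Fulkerson [2]).** *Let $f$ be a maximum flow in a network. In the residual network of $f$, let $A$ be the set of nodes reachable from the source, and let $B$ be the set of nodes from which the sink is reachable. Then $A\cap B=\emptyset$. Moreover, in the original network, the total capacity of the arcs leaving $A$ equals the value of $f$, and so does that of the arcs entering $B$.*

Fix a set $T\subseteq V$ of *hubs*. If $S\ne V$, let $T$ consist of one node of $V-S$. If $S=V$, let $T$ consist of any $\min\{r_{\max},n\}$ nodes. In both cases,

$$T=V,\quad\text{or the node arcs of the hubs have total capacity at least } r_{\max}. \tag{1}$$

To *attach* a node $z$ is to add new links $zt$ and $tz$ for every $t\in T$; in an undirected graph one link $zt$ serves as both. This uses at most $2|T|$ links. A node may be attached several times.

For the analysis, fix an optimal solution $F^*$, and let $Z^*$ be the multiset of the $2\,\mathrm{opt}$ ends of its links. Members of $Z^*$ are always counted with multiplicity.

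**Lemma 2.2.** *Let $J$ be obtained from $G_0$ by adding links, and let $(u,v)$ have deficiency $d\ge1$ in $J$. With one maximum flow computation one can find sets $X,Y\subseteq V$ such that:*

*(i) each of $X$ and $Y$ contains at least $d$ members of $Z^*$;*

*(ii) if $J'$ is obtained from $J$ by attaching nodes, among them a node of $X$ and a node of $Y$, then $\lambda^S_{J'}(u,v)>\lambda^S_J(u,v)$.*

The algorithm maintains a graph $J$, initially $G_0$, and a list $\mathcal L$ of sets, initially empty. Every entry $W$ of the list is owned by one pair and has a label $d(W)$. Different entries may be equal as sets.

1. Every pair that is deficient in $J$ and owns no set in $\mathcal L$ inserts into $\mathcal L$ its two sets from Lemma 2.2. Both are labeled with the current deficiency of the pair.
2. If $\mathcal L$ is empty, output the links added so far and stop.
3. Choose a node $z$ that lies in the largest number of sets of $\mathcal L$. Attach $z$, remove these sets from $\mathcal L$, and return to step 1.

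Call each execution of step 3 a *round*.

**Lemma 2.3.** *The algorithm stops after at most $8(1+\ln n)\,\mathrm{opt}$ rounds.*

The Theorem follows from the two lemmas. After step 1 every deficient pair owns a set in $\mathcal L$, so the output is feasible. By Lemma 2.3 it has at most

$$16\,|T|\,(1+\ln n)\,\mathrm{opt}$$

links, where $|T|=1$ if $S\ne V$ and $|T|\le r_{\max}$ if $S=V$. Step 1 takes at most $n^2$ maximum flow computations, and $\mathrm{opt}\le n^2r_{\max}$. Thus, as in [6], the running time is polynomial in the size of $G_0$ and in $r_{\max}$. The Remark at the end covers requirements written in binary. We now prove the lemmas.

**Proof of Lemma 2.2.** Let $f$ be a maximum flow from $u^+$ to $v^-$ in $N(J)$. Its value is $r(u,v)-d$. Take $A$ and $B$ as in Theorem 2.1, and put

$$X=\{x\in V: x^+\in A\},\qquad Y=\{y\in V: y^-\in B\}.$$

(i) The arcs leaving $A$ have total capacity $r(u,v)-d$ in $N(J)$. In $N(J+F^*)$ they have total capacity at least $r(u,v)$, because $J+F^*$ contains $G_0+F^*$. So at least $d$ of the unit arcs given by $F^*$ leave $A$. Each such arc starts at $x^+$ for some end $x\in X$ of its link, and each end of a link starts at most one arc of that link. Hence $X$ contains at least $d$ members of $Z^*$. The same argument, applied to the heads of the arcs entering $B$, gives the claim for $Y$.

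(ii) Let $x\in X$ and $y\in Y$ be among the attached nodes, and suppose that the connectivity has not grown. Then $f$, extended by zero on the new arcs, is a maximum flow in $N(J')$. Its residual network is the old one together with the new arcs. So the sets $A',B'$ that Theorem 2.1 gives for $N(J')$ satisfy $x^+\in A'$ and $y^-\in B'$.

For every hub $t$, the new arcs $x^+t^-$ and $t^+y^-$ show that $t^-\in A'$ and $t^+\in B'$, and hence $t^+\notin A'$. Thus the node arc of every hub leaves $A'$. Also $T\neq V$, since $u^+\in A'$. By (1), the arcs leaving $A'$ have total capacity at least $r_{\max}$. But by Theorem 2.1 this capacity is $r(u,v)-d<r_{\max}$, a contradiction. $\square$

**Proof of Lemma 2.3.** If $\mathrm{opt}=0$ there are no rounds, so assume $\mathrm{opt}\ge 1$.

A pair inserts new sets only after both of its previous sets have been hit by attached nodes. By Lemma 2.2(ii), the labels of its successive insertions are strictly decreasing positive integers. So only finitely many sets are ever inserted. They are nonempty by Lemma 2.2(i), so each round removes at least one of them, and the algorithm stops.

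Let $\Phi_i$ be the total number of sets removed in rounds $i+1,i+2,\dots$. Consider the list $\mathcal L$ at the start of round $i+1$. A pair that owns no set in $\mathcal L$ is satisfied, and contributes nothing to $\Phi_i$. A pair that owns a set with label $d$ contributes at most $2d$, namely at most two sets for each of the labels $d,d-1,\dots,1$. Therefore

$$\Phi_i\;\le\;2\sum_{W\in\mathcal L}d(W)\;\le\;2\sum_{z\in Z^*}\bigl|\{W\in\mathcal L: z\in W\}\bigr|\;\le\;4\,\mathrm{opt}\cdot(\Phi_i-\Phi_{i+1}). \tag{2}$$

The second inequality is Lemma 2.2(i), summed over the list. The third holds because $|Z^*|=2\,\mathrm{opt}$, the chosen node lies in $\Phi_i-\Phi_{i+1}$ sets of $\mathcal L$, and no node lies in more.

Put $m=4\,\mathrm{opt}$. By (2), $\Phi_{i+1}\le(1-1/m)\Phi_i$. By Lemma 2.2(i) every label is at most $2\,\mathrm{opt}$, so each pair inserts at most $m$ sets in all, and $\Phi_0\le mn^2$. Consequently $\Phi_i\le mn^2e^{-i/m}$, which is at most $m$ for $i=m\lceil 2\ln n\rceil$. At most $m$ further rounds can follow, since each removes a set. The number of rounds is thus at most

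$$m\lceil 2\ln n\rceil+m\;\le\;8(1+\ln n)\,\mathrm{opt}.\qquad\square$$

This completes the proof of the Theorem.

**Remark.** Suppose that requirements and edge multiplicities, including those of the output, are written in binary. A routine preprocessing step keeps the running time polynomial. Take a variable $c_e\ge0$ for each of the fewer than $n^2$ distinct non-loop links $e$, and add the arcs of $e$ to $N(G_0)$ with capacity $c_e$. Minimize $\sum_e c_e$ subject to the existence, for each pair separately, of a flow of value $r(u,v)$ from $u^+$ to $v^-$. This is a linear program of polynomial size, and its value is at most $\mathrm{opt}$.

Add $\lfloor c_e\rfloor$ copies of each link $e$ to $G_0$. The remaining instance has optimum at most $\min\{\mathrm{opt},n^2\}$, because one more copy of every link satisfies all requirements. On this instance the algorithm makes $O(n^2\log n)$ rounds, with parallel edges stored as capacities. The bound on the approximation ratio grows by $1$.
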